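# On The Exact Depth Of Lookahead Needed By Monte Carlo Policy Iteration With Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Winnicki and Srikant (2023) proved that tabular policy iteration converges when each policy is evaluated from one Monte Carlo trajectory, provided the lookahead is deep enough. In practice the table is replaced by a model that takes a gradient step toward the returns of each trajectory. We determine how much lookahead this algorithm needs when the model is linear.

The answer depends on the feature set through a single number $\Lambda\in[1,\infty)$, defined by successive projections. Let $\alpha$ be the discount factor and $H$ the depth. If $\alpha+\Lambda\alpha^H<1$, the algorithm converges whenever the optimal value function is representable. If $\alpha+\Lambda\alpha^H>1$ and $H\ge2$, it fails on some representable problems built from the same features, and its convergence on a given such problem is undecidable. As a consequence, sums of two lookup tables need a depth logarithmic in the table size, while sums of three need at least a linear depth. We also show that every depth $H\ge2$ fails for some invertible feature matrix arbitrarily close to the identity.

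## 1 INTRODUCTION

Programs such as AlphaZero (Silver et al., 2017) choose actions by lookahead, play an episode, and move a value model by gradient descent toward the returns of the visited states. Winnicki and Srikant (2023) analyzed the tabular form of this loop. They showed that a depth depending only on the discount factor guarantees convergence, however unevenly the policies visit the states.

Their extension to features fits a new parameter vector to each trajectory and averages the fits. Its error term is the worst bias of such a fit, which need not vanish even for perfect features. With a table, for example, the minimum-norm fit is zero off the trajectory. Their analysis does not cover the gradient update, which continues from the current parameters.

This leaves open the question behind their work: **for given features, how deep must the search be for the gradient algorithm to be safe?** We answer it for linear models.

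### 1.1 Main Contributions

**The Critical Depth.** We attach to every finite feature set a number $\Lambda$, its *width*, and show that the critical depth is

$$H^*=\frac{\log\big(\Lambda/(1-\alpha)\big)}{\log(1/\alpha)}.$$

Above $H^*$, the asymptotic loss is at most a constant times the error in approximating the optimal value function alone. The constant involves no visitation probabilities or mixing times (Theorem 1). Below $H^*$, the algorithm can choose a worst possible policy at every iteration, even when that error is zero (Theorem 2). This matching lower bound holds for every feature set.

**Undecidability Below The Critical Depth.** One might hope to justify a shallower search by inspecting the problem at hand. We show that no procedure can identify all the problems on which a shallower search converges (Theorem 3).

**Expressive Features Do Not Remove The Obstacle.** For every discount factor and every $H\ge2$, both negative results hold with a square feature matrix arbitrarily close to the identity (Theorem 4). Such a model represents every function exactly.

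We work with complete Monte Carlo returns. The negative results require $H\ge2$. Theorem 2 uses several independent copies of the feature set, so exactness refers to the class of models built from that set.

### 1.2 Related Works

Tsitsiklis (2002) proved convergence of tabular Monte Carlo policy iteration when all states are updated equally often. Delattre and Fournier (2025) proved convergence of a first-visit action-value version for $\alpha<1/2$. Oliviers and Vinnicombe (2026) and Chen (2026) give tabular counterexamples without lookahead, and Chen asks for conditions that decide when his variant can cycle.

The closest results with features are those of Winnicki and Srikant (2023) and Winnicki et al. (2021). They give sufficient depths for least-squares methods in terms of the norm of the fitting operator. Gordon (2001) showed that linear temporal-difference methods remain in a bounded region when the policy changes between trajectories.

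Viewing training as successive projection goes back to Kaczmarz (1937), and Evron et al. (2022) use this view to study forgetting. Our lower bound exploits the horizon effect of game search (Berliner, 1973). Simulating machines by piecewise constant vector fields is due to Asarin, Maler and Pnueli (1995). We take the use of mortal counter machines from Blondel et al. (2001) and Kurtz and Simon (2007). Gamarnik (2002) proved a related undecidability result for constrained random walks.

## 2 BACKGROUND ON REINFORCEMENT LEARNING

An MDP has a finite state space $\mathcal S$, finitely many actions, costs in $[0,1]$, and a discount factor $\alpha\in(0,1)$. It may also have a cost-free terminal state $\dagger\notin\mathcal S$, whose value and estimate are always zero. Trajectories that do not terminate are infinite, as in Tsitsiklis (2002). In our constructions every policy terminates almost surely.

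We write $J^\mu$ and $J^*$ for the value of a policy $\mu$ and the optimal value. The corresponding Bellman operators are $T_\mu$ and $T$. An $H$-step lookahead policy for $V$ satisfies $T_\mu T^{H-1}V=T^HV$. Ties are broken by a fixed ordering of the actions. The following bound is standard.

**Lemma 1.** *Suppose $a\le0\le b$ and all entries of $V-J^*$ lie in $[a,b]$. Then the lookahead policy satisfies*

$$\|J^\mu-J^*\|_\infty\le\frac{\alpha^H(b-a)}{1-\alpha}.$$

*Proof.* Monotonicity gives $T_\mu J^*+\alpha^Ha\le T_\mu T^{H-1}V=T^HV\le J^*+\alpha^Hb$. Apply $T_\mu$ repeatedly to the resulting bound on $T_\mu J^*$. ∎

## 3 CONVERGENCE OF FIRST-VISIT GRADIENT MONTE CARLO POLICY ITERATION

**Algorithm:** State $i$ has a feature vector $\phi(i)$, which is row $i$ of a matrix $\Phi$.

> **Algorithm 1: Gradient Monte Carlo Policy Iteration With Lookahead**
>
> **Input:** $\theta_0$, $H$, $\Phi$. For $k=0,1,\dots$:
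>
> 1. Let $\mu_{k+1}$ be the $H$-step lookahead policy for $V_k=\Phi\theta_k$.
> 2. Generate one trajectory under $\mu_{k+1}$. Let $\mathcal D_k$ be its set of states, and $G_k(i)$ the discounted cost from the first visit to $i$.
> 3. Set $\theta_{k+1}=\theta_k+\gamma_k\sum_{i\in\mathcal D_k}\phi(i)\big(G_k(i)-V_k(i)\big)$.

For $\Phi=I$, this is Algorithm 1 of Winnicki and Srikant (2023) with complete returns. Step 3 is the first-visit form of gradient Monte Carlo (Sutton and Barto, 2018, Section 9.3). The following assumption is in force throughout.

**Assumption 1.**

(a) Starting states are drawn independently from a fixed distribution $p$ with full support.

(b) $0<\|\phi(i)\|_2\le1$ for every $i$.

(c) The stepsizes are deterministic, $0<\gamma_k\le1/2$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$.

**The Width Of A Feature Set:** Let $\mathcal F\subset\mathbb R^d$ be a finite set of nonzero vectors. A *letter* is a pair $(\phi,y)\in\mathcal F\times\{0,1\}$. It acts on parameters by the orthogonal projection

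$$\Pi_{\phi,y}\theta=\theta+\frac{y-\phi^\top\theta}{\|\phi\|_2^2}\,\phi .$$

This is the result of training to completion on one example with label $y$. A *word* is a finite composition of letters. Let $\mathcal O$ be the set of images of the origin under words, including the empty word. Define

$$\Lambda_+=\sup_{\phi\in\mathcal F,\ \theta\in\mathcal O}\phi^\top\theta,\qquad \Lambda_-=\inf_{\phi\in\mathcal F,\ \theta\in\mathcal O}\phi^\top\theta,\qquad \Lambda(\mathcal F)=\Lambda_+-\Lambda_-.$$

Thus $\Lambda$ measures the range of predictions that labels in $\{0,1\}$ can produce when presented in the worst order. We have $\Lambda_-\le0$ and $\Lambda_+\ge1$. A common rescaling of the features leaves $\Lambda$ unchanged, so we take their norms to be at most one.

The width is always finite. Aharoni, Duchet and Wajnryb (1984) proved that every sequence of successive orthogonal projections onto members of a finite family of hyperplanes is bounded. A word $\omega$ is nonexpansive, so $\|\omega(\theta)\|_2\ge\|\omega(0)\|_2-\|\theta\|_2$. If $\mathcal O$ were unbounded, concatenating words would therefore contradict their theorem.

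We say that $\Phi$ is *built from* $\mathcal F$ if the parameter vector consists of blocks in $\mathbb R^d$, and each row of $\Phi$ is a member of $\mathcal F$ placed in one block. Every matrix is built from its own rows, using one block. A state with a block to itself behaves as a table entry. Blocks evolve independently under projections, so the rows of $\Phi$ have width at most $\Lambda(\mathcal F)$.

An *instance* consists of an MDP, $\Phi$, $p$ and $\theta_0$. It is *realizable* if $J^*$ lies in the range of $\Phi$.

**Theorem 1.** *Let $\Phi$ be built from a set of width $\Lambda$, and let $\varepsilon_*=\min_\theta\|\Phi\theta-J^*\|_\infty$. If $\alpha+\Lambda\alpha^H<1$, then for every $\theta_0$, almost surely,*

$$\limsup_{k\to\infty}\|J^{\mu_k}-J^*\|_\infty\le\frac{2(\Lambda+1)\alpha^H}{1-\alpha-\Lambda\alpha^H}\,\varepsilon_*.$$

*If $\varepsilon_*=0$, then almost surely $V_k\to J^*$ and $\mu_k$ is optimal for all large $k$.*

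The converse is our main result.

**Theorem 2.** *Fix any $\mathcal F$, $\alpha$ and $H\ge2$ with $\alpha+\Lambda(\mathcal F)\alpha^H>1$. Fix the stepsizes and $\eta\in(0,1)$. There is a realizable instance built from $\mathcal F$, with uniform starts, such that with probability at least $1-\eta$,*

$$\|J^{\mu_k}-J^*\|_\infty=\max_\mu\|J^\mu-J^*\|_\infty=1\qquad\text{for every }k\ge1.$$

On this event $V_k$ does not converge to $J^*$, by Lemma 1.

**Theorem 3.** *In the setting of Theorem 2, let $\alpha$ and $\mathcal F$ be rational. Consider realizable instances built from $\mathcal F$, with rational data and uniform starts.*

(a) *Deciding whether $V_k\to J^*$ almost surely is $\Pi^0_2$-hard.*

(b) *No algorithm distinguishes instances with $\Pr(V_k\to J^*)=1$ from those with $\Pr(V_k\to J^*)\le\eta$.*

Part (a) means that the problem is at least as hard as deciding whether a program halts on every input. Hence no system of finite, checkable certificates covers all convergent instances, and none covers all the others.

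### 3.1 Proof Idea

Suppose that $J^*$ is representable and that late policies lose at most $\ell$. The errors in the expected returns then lie in $[0,\ell]$. An expected gradient step is a convex combination of projections, so the prediction errors eventually have range at most $\Lambda\ell$. Lemma 1 gives $\ell\le\Lambda\alpha^H\ell/(1-\alpha)$, which forces $\ell=0$ above the critical depth.

For the converse, one MDP must make both estimates nearly tight forever. We use three devices.

- A *gate* can pay a small cost to push an overestimated state beyond its search horizon. If the estimate is high enough, it does so at every step. This makes Lemma 1 tight.
- Three gates form a ring. The bad returns of one gate are the labels that train the next gate to the extremes defining $\Lambda$.
- A *controller* inside the MDP presents these labels in the required order. Its memory consists of estimates that all converge to their correct value, zero. Their ratios can still follow a prescribed piecewise constant vector field.

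For Theorem 3, the controller also runs a counter machine and stops the ring when the machine halts.

### 3.2 Novelty of the Proof Technique

Worst-case analyses treat the order of updates as adversarial. This appears wasteful, since the actual order comes from a fixed MDP with independent uniform starts. The controller shows that such an MDP can generate the worst order itself. Lookahead helps it do so: a search reads estimates only at depth $H$, while a trajectory changes estimates at every depth. Reading and writing can therefore be designed separately.

## 4 CONSEQUENCES FOR SPECIFIC FEATURE VECTORS

### 4.1 Sums Of Lookup Tables

A sum of $r$ tables of size $n$ estimates a value by adding one entry from each table. Its feature set $\mathcal F_{r,n}$ consists of all concatenations of $r$ standard basis vectors of $\mathbb R^n$, up to scaling.

**Proposition 1.** *For $n\ge2$,*

$$\Lambda(\mathcal F_{1,n})=1,\qquad n\le\Lambda(\mathcal F_{2,n})\le4n,\qquad\Lambda(\mathcal F_{3,n})\ge2^{n-2}.$$

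Tables and state aggregation are therefore safe when $\alpha+\alpha^H<1$. For fixed $\alpha$, the critical depth is $\Theta(\log n)$ for two tables and $\Omega(n)$ for three.

### 4.2 Features That Represent Every Function

**Theorem 4.** *For every $\alpha\in(0,1)$, $H\ge2$ and $\eta\in(0,1)$, the failure in Theorem 2 occurs with uniform starts and a square feature matrix satisfying $\|\Phi-I\|_2\le\eta$. For rational $\alpha$, both conclusions of Theorem 3 hold for this class of instances.*

Here every least-squares fit with positive state weights is exact. Under any fixed policy, the estimates would converge to its true value. The failure comes entirely from the transient effect that updating one state has on another.

## 5 CONCLUSION

The width of the features determines the lookahead that gradient Monte Carlo policy iteration needs. Above the critical depth, it suffices to approximate $J^*$. Below it, the algorithm can fail, and failure cannot be decided from a description of the problem. We leave open the equality case $\alpha+\Lambda\alpha^H=1$, the converse for $H=1$, and truncated rollouts. Our hard instances are large and contain tied optimal actions, so they do not describe typical problems.

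## A PROOF OF THEOREM 1

Unmarked norms are Euclidean. Let $\mathcal H_k$ be the history before trajectory $k$. Let $p_k(i)\ge p(i)$ be the conditional probability that this trajectory visits $i$. The strong Markov property gives

$$\theta_{k+1}=\theta_k+\gamma_k\sum_ip_k(i)\phi(i)\big(J^{\mu_{k+1}}(i)-\phi(i)^\top\theta_k\big)+\gamma_kw_k,\tag{1}$$

where $E[w_k\mid\mathcal H_k]=0$ and $E[\|w_k\|^2\mid\mathcal H_k]\le C(1+\|\theta_k\|^2)$.

Components orthogonal to all rows of $\Phi$ play no role, so we restrict to the span of the rows. There, $A_k=\sum_ip_k(i)\phi(i)\phi(i)^\top$ satisfies $cI\preceq A_k\preceq|\mathcal S|I$ for some $c>0$.

*Step 1:* Let $Y_0=0$ and $Y_{k+1}=(I-\gamma_kA_k)Y_k+\gamma_kw_k$. Almost surely, $\sum_k\gamma_kw_k$ converges and $Y_k\to0$.

*Proof of Step 1:* For large $k$, (1) gives $E\|\theta_{k+1}\|^2\le(1-c\gamma_k)E\|\theta_k\|^2+C'\gamma_k$. Hence $\sup_kE\|\theta_k\|^2<\infty$, and $\sum_k\gamma_k^2E\|w_k\|^2<\infty$. Martingale convergence proves the first claim. For large $k$ we also have

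$$E[\|Y_{k+1}\|^2\mid\mathcal H_k]\le(1-c\gamma_k)\|Y_k\|^2+\gamma_k^2E[\|w_k\|^2\mid\mathcal H_k].$$

By supermartingale convergence, $\|Y_k\|^2$ converges and $\sum_k\gamma_k\|Y_k\|^2<\infty$. The limit must be zero.

*Step 2:* Fix $\theta^*$. The following holds almost surely. If $a,b\ge0$ and $-a\le J^{\mu_k}-\Phi\theta^*\le b$ for all large $k$, then every limit point of every entry of $V_k-\Phi\theta^*$ lies in

$$[\,b\Lambda_--a\Lambda_+,\ b\Lambda_+-a\Lambda_-\,].\tag{2}$$

*Proof of Step 2:* Take $K$ such that the bounds hold and $\gamma_k|\mathcal S|\le1$ for $k\ge K$. For targets $y_k$, consider

$$X_K=0,\qquad X_{k+1}=X_k+\gamma_k\sum_ip_k(i)\phi(i)\big(y_k(i)-\phi(i)^\top X_k\big).$$

Suppose first that $y_k(i)\in[0,1]$. Each step is then a convex combination of the identity and the projections. The weights of $\Pi_{\phi(i),1}$ and $\Pi_{\phi(i),0}$ are $\gamma_kp_k(i)\|\phi(i)\|^2$ times $y_k(i)$ and $1-y_k(i)$, respectively. Projections are affine and map $\mathcal O$ into itself, so they preserve its convex hull $\mathcal K$. Thus every block of $X_k$ stays in $\mathcal K$.

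Now take $y_k=J^{\mu_{k+1}}-\Phi\theta^*$, and write $y_k=by_k^+-ay_k^-$ with $y_k^\pm(i)\in[0,1]$. By linearity, every block of $X_k$ lies in $b\mathcal K-a\mathcal K$, so the entries of $\Phi X_k$ lie in (2). The difference $\theta_k-\theta^*-X_k-Y_k$ is multiplied by $I-\gamma_kA_k$ at each step and tends to zero.

*Step 3:* The conclusions of Theorem 1 hold.

*Proof of Step 3:* Let $\theta^*$ attain $\varepsilon_*$, and put $\ell=\limsup_k\|J^{\mu_k}-J^*\|_\infty$. There are finitely many policies, so the loss is at most $\ell$ for all large $k$. Apply Step 2 with $a=\varepsilon_*$ and $b=\ell+\varepsilon_*$. The limit points of the entries of $V_k-J^*$ lie in an interval that contains zero and has length $\Lambda(\ell+2\varepsilon_*)+2\varepsilon_*$. Lemma 1 gives

$$(1-\alpha)\ell\le\alpha^H\big(\Lambda\ell+2(\Lambda+1)\varepsilon_*\big),$$

which is the stated bound. If $\varepsilon_*=0$, then $\ell=0$, and Step 2 with $a=b=0$ gives $V_k\to J^*$. ∎

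Steps 1 and 2 hold for every depth, and we use them again in Appendix C.

## B PROOF OF THEOREM 2

Fix $\phi_0\in\mathcal F$ and put $c_0=\|\phi_0\|^2$. A *private* state has its own block and the feature $\phi_0$. Its estimate is a table entry with stepsize $c_0\gamma_k$.

Unless specified otherwise, each state below is private, has one action of zero cost, and starts with estimate zero. All private estimates stay nonnegative. All blocks stay in the span of $\mathcal F$.

### Step 1: The gates

Since $\Lambda\alpha^H>1-\alpha$, we can choose words $\omega^\pm$, features $\phi^\pm\in\mathcal F$, and rational $\kappa,\delta\in(0,1)$ with the following property. Writing $\theta^\pm=\omega^\pm(0)$ and $g_0=1-\alpha(1-\kappa)$,

$$\alpha^H\big((\phi^+)^\top\theta^+-(1-\kappa)(\phi^-)^\top\theta^-\big)>g_0+2\delta,\qquad\delta\le g_0/3.\tag{3}$$

There are three gates, indexed by $j$ modulo 3. Gate $j$ owns two blocks, $(j,+)$ and $(j,-)$. It has two *reader* states $b_j^\pm$, with features $\phi^\pm$ in these blocks. It also has a private state $u_j$ with two actions.

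- **Go** costs zero and follows a deterministic path. The path reaches $b_j^-$ after $H-1$ transitions, then $b_j^+$, then $\dagger$.
- **Wait** costs $g_0$. It leads to $u_j$ with probability $1-\kappa$, and otherwise to $\dagger$.

Always waiting has expected cost exactly 1. Wait actions will be the only costly actions in the MDP. Hence $J^*=0$, the instance is realizable, and the largest possible loss is 1.

The lookahead values of the two actions are

$$Q_{\rm go}=\alpha^HV(b_j^+),\qquad Q_{\rm wait}=g_0+\alpha(1-\kappa)T^{H-1}V(u_j).$$

Call the gate *charged* if its blocks are within $\delta$ of $\theta^+$ and $\theta^-$. We have $T^{H-1}V(u_j)\le\alpha^{H-1}V(b_j^-)$, so by (3) a charged gate waits.

Call the gate *empty* if $|V(b_j^\pm)|\le\delta$. Then $Q_{\rm go}\le\delta<g_0-\delta\le Q_{\rm wait}$, so an empty gate goes.

### Step 2: The schedule

For each block $(j,\pm)$ and each $\phi\in\mathcal F$, add two states with feature $\phi$ in that block.

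- The *drain* terminates at no cost.
- The *source* has the same actions, costs and transitions as $u_{j-1}$. When gate $j-1$ is charged, the source has expected return 1, and its trajectory visits no further state in the six gate blocks.

We execute the letter $(\phi,0)$ by visiting the drain, and $(\phi,1)$ by visiting the source.

Put $\rho=1+\sup_{\theta\in\mathcal K}\|\theta\|$. One pass through all letters $(\phi,0)$ is a linear map of norm less than one on the span of $\mathcal F$, since a vector whose norm is preserved must be orthogonal to every feature. Repeat this pass to obtain a *reset word* $\omega^0$ of norm at most $\delta/(8\rho)$.

The *schedule* performs the following for $j=1,2,3$ in turn:

1. Apply $\omega^+$ and $\omega^-$ to the respective blocks of gate $j+1$.
2. Apply $\omega^0$ to both blocks of gate $j$.

Let $m$ be the total number of letters. Initially the blocks of gate 1 equal $\theta^\pm$, and the other gate blocks are zero.

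An *output* is a source, a drain, or $\dagger$. Each output gets an entry path of $H$ states leading to it. The last states of all entry paths share one additional block, with feature $\phi_0$. Consequently,

$$T^{H-1}V\text{ has the same value at the start of every entry path.}\tag{4}$$

### Step 3: The controller

Cut $\mathbb R^n$ into open boxes, called *cells*, by the hyperplanes $z_i=c$ for integers $|c|\le L$. A *program* assigns to each cell $\sigma$ a velocity $f(\sigma)\in\{-6,\dots,6\}^n$ and a distribution over outputs. We now realize an arbitrary program, started at an integer point $z^0$.

Add private *registers* $r_0,\dots,r_n$, which terminate at no cost and have initial estimate 1. Their estimates stay positive. Give each register a read path of $H-1$ states leading to it. Define

$$Z_k(i)=z_i^0+\log_2\frac{V_k(r_0)}{V_k(r_i)},\qquad1\le i\le n.$$

For each cell, define the linear score

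$$R_\sigma(V)=\sum_{i=1}^n\sum_{c=-L}^{L}\begin{cases}2^{c-z_i^0}V(r_i)&\text{if }\sigma\subset\{z_i>c\},\\ V(r_0)&\text{otherwise.}\end{cases}$$

At $V_k$, the first alternative is smaller than the second exactly when $Z_k(i)>c$. Thus the cells minimizing $R_\sigma(V_k)$ are exactly those whose closure contains $Z_k$.

Take a positive rational $h\le\min\{1/100,\ 1/(26(n+1))\}$, to be fixed in Step 5. Multiply all scores by a common positive rational so that they take the form $\sum_{i=0}^n\beta_i(\sigma)V(r_i)$ with $0\le\beta_i(\sigma)\le h$. Put $f_0=0$.

Add $N$ private *control states* with identical, identically ordered actions, one for each cell. Action $\sigma$ costs zero and makes the following transitions.

| Probability | Destination |
|---|---|
| $1/2$ | the entry path of an output drawn as $\sigma$ prescribes |
| $\beta_i(\sigma)$ | the read path of $r_i$, for $0\le i\le n$ |
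| $h(7+f_i(\sigma))-\beta_i(\sigma)$ | $r_i$ directly, for $0\le i\le n$ |
| the remainder | $\dagger$ |

Since $H\ge2$, we have $T^{H-1}V(r_i)=0$. By (4), the lookahead value of action $\sigma$ is therefore a common term plus $\alpha^H\sum_i\beta_i(\sigma)V(r_i)$. All control states choose the same cell $\sigma_k$, and its closure contains $Z_k$.

Call the non-control states introduced so far *ordinary*. Let $n_0$ be their number, and require $N\ge n_0$. Finally, add at least one *padding* state. Padding states terminate immediately and have no incoming transitions. Put $\nu=1/|\mathcal S|$ and $\pi=N\nu$. Adding padding makes $\pi$ as small as we wish.

Register $r_i$ is visited with probability $\pi h(7+f_i(\sigma_k))+H\nu$. Each visit lowers $\log_2V(r_i)$ by

$$\lambda_k=-\log_2(1-c_0\gamma_k)\in[c_0\gamma_k,2\gamma_k].$$

It follows that

$$Z_{k+1}=Z_k+\tau_kf(\sigma_k)+\xi_k,\qquad\tau_k=\pi h\lambda_k,\tag{5}$$

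where $\xi_k$ is a martingale difference with conditional second moment at most $C\pi\gamma_k^2$. From here on, constants $C$ do not depend on $N$ or on the padding.

Set $\epsilon=1/100$. A *run* is a sequence $X_{k+1}=X_k+\tau_kf(\sigma_k)$ in which $0\le\tau_k\le\epsilon$, $\sum_k\tau_k=\infty$, and $\sigma_k$ is within sup-norm distance $\epsilon$ of $X_k$. We measure its time by $\sum\tau_k$. If the partial sums of $\xi_k$ from iteration $K$ stay within $\epsilon$, subtracting them from $Z_k$ gives a run starting at $Z_K$.

### Step 4: A clock that executes the schedule

Use two coordinates $(s,v)$, and put $B=2m+2$. The velocities are:

- $\dot s=1$ if $v<0$, and $\dot s=-1$ if $v>0$.
- $\dot v=1$ if $s>B$, and $\dot v=-1$ if $s<0$.
- For $0<s<B$, the coordinate $v$ moves at unit speed toward $2\operatorname{sgn}(v)$.

When $v<0$ and $2l<s<2l+1$, with $1\le l\le m$, the output executes letter $l$. Otherwise the output is $\dagger$.

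Every run starting within $\epsilon$ of $(1,-2)$ makes laps near the hexagon with vertices $(0,-2)$, $(B,-2)$, $(B+2,0)$, $(B,2)$, $(0,2)$ and $(-2,0)$. To check this, note that $|v+2|\le2\epsilon$ on approaching the right turn. Each crossing of a band $|s-B|\le\epsilon$ or $|v|\le\epsilon$ takes time at most $3\epsilon$. Between these crossings, $s-B+|v|$ is constant. The run therefore leaves the turn with $|v-2|\le20\epsilon$, and the upper side reduces this to $2\epsilon$. The left turn is symmetric.

Hence **each lap takes time at most $2B+10$ and executes the letters in order, each for time at least $1/2$.** For any program, call a point *good* if all runs starting within $\epsilon$ of it have this property. We take $z^0=(1,-2)$.

### Step 5: The ideal process

Let $\bar\theta_k$ denote a gate block evolving from its initial value without perturbations. When a letter $(\phi,y)$ of that block is executed, it changes by

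$$\bar\theta_{k+1}=\bar\theta_k+\tfrac12\pi\gamma_k\,\phi\,(y-\phi^\top\bar\theta_k).\tag{6}$$

Otherwise it is unchanged. As in Appendix A, it stays in $\mathcal K$.

By Step 4, the sum of $\pi\gamma_k$ over one execution of a letter is at least $1/(4h)$. The execution therefore acts as $(1-q)\Pi_{\phi,y}+qI$, with $0\le q\le\exp(-\|\phi\|^2/(8h))$. Fix $h$ so small that:

- every execution of $\omega^0$ has norm at most $\delta/(4\rho)$;
- every execution of $\omega^\pm$ sends zero to within $\delta/4$ of $\theta^\pm$.

All these maps are nonexpansive. An ideal block therefore has norm at most $\delta/4$ between its reset and its next charging. It is within $\delta/2$ of $\theta^\pm$ between the end of its charging and the start of its reset.

The latter intervals cover all iterations, counting gate 1 as initially charged. Those of gate $j$ also cover every execution of a source of gate $j+1$.

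Over one lap, the sum of $\pi\gamma_k$ is at most $t^*=(2B+10)/(hc_0)$.

### Step 6: The actual process

**Lemma 2.** *Let $N$ be sufficiently large. Suppose that at a deterministic iteration $K$, the gate blocks have their initial values and $Z_K$ is within $\epsilon$ of a good point. Then some gate is charged at every $k\ge K$, with conditional probability at least*

$$1-C\pi\sum_{k\ge K}\gamma_k^2.$$

*Proof.* Split the update of a gate block into three parts: the conditional mean contributed by control starts, the conditional mean contributed by ordinary starts, and a martingale difference. Stop the last two parts when any gate block leaves the ball of radius $\rho$.

The second part has norm at most $C\pi\gamma_k/N$. The third has conditional second moment at most $C\pi\gamma_k^2$. Put $w=\delta/(6(1+t^*))$, and take $N$ with $Ct^*/N\le w/2$.

By Doob's inequality, with the probability stated, the partial sums of $\xi_k$ stay within $\epsilon$ and all six block martingales stay within $w/4$. On this event Steps 4 and 5 apply. Moreover, the sum $W_k$ of the second and third parts since the beginning of the current lap satisfies $\|W_k\|\le w$.

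Let $E_k$ be the difference between an actual and an ideal block. We show by induction that $\|E_k\|\le\delta/2$ for all six blocks. While this holds, no stopping has occurred, and every executed source is supplied by a charged gate. The first part of the update then has the form (6). Therefore

$$E_{k+1}-W_{k+1}=(I-M_k)(E_k-W_k)-M_kW_k,$$

where $M_k$ is zero or $\frac12\pi\gamma_k\phi\phi^\top$.

Each factor $I-M_k$ has norm at most one. Their product over a lap has norm at most $1/2$, because it contains a reset. Within a lap, the terms involving $W$ contribute at most $w(1+t^*)$. Thus the error is at most $2w(1+t^*)$ at lap boundaries, and at most $3w(1+t^*)=\delta/2$ throughout. This closes the induction, and Step 5 provides a charged gate at every iteration. ∎

Apply Lemma 2 with $K=0$ and enough padding. A charged gate waits and has loss 1, which proves Theorem 2. ∎

## C PROOF OF THEOREM 3

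A *counter machine* has finitely many instructions, labeled by positive integers, and nonnegative integer counters $n_1,\dots,n_r$. A nonhalting instruction $q$ tests whether counter $j(q)$ is zero. The outcome determines the next instruction $q'$ and an increment $\Delta\in\{-1,0,1\}$ of that counter, with $\Delta\ge0$ after a zero. Such machines can simulate arbitrary programs. A machine is *mortal* if it halts from every configuration.

### Step 1: Reduction to mortality

We recall the construction of Blondel et al. (2001) and Kurtz and Simon (2007). Given a counter machine $\mathsf P$, let $\mathsf M$ keep an input and a budget, and repeat this loop:

1. Increase the budget and clear all work counters.
2. Simulate $\mathsf P$ on a copy of the input for the budgeted number of steps, halting if $\mathsf P$ halts.

Every inner loop counts some counter down. From any configuration, $\mathsf M$ therefore halts or reaches the start of the outer loop. It follows that $\mathsf M$ is mortal exactly when $\mathsf P$ halts on every input, which is a $\Pi^0_2$-complete property. If $\mathsf P$ ignores its input, then $\mathsf M$ is either mortal or runs forever from the start of the loop with zero counters.

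### Step 2: A program for the machine

Use coordinates $(y,a,x,a',x')$, where $y,a,a'$ are scalars and $x,x'\in\mathbb R^{r+1}$. The pair $(a,x)$ encodes a configuration by

$$a=10q,\qquad x_i=(2n_i-1)x_0,$$

with a positive unit $x_0$. Each machine step will double the unit, which makes bounded errors summable.

For each instruction and outcome, define a matrix $A$ that doubles every coordinate of $x$ except the tested coordinate $j$. For that coordinate,

$$(Ax)_j=\begin{cases}2x_j+4\Delta x_0&\text{after a positive outcome},\\(4\Delta-2)x_0&\text{after a zero outcome}.\end{cases}$$

Then $\|A\|_\infty\le6$, and $A$ maps an exact encoding of the counters to an exact encoding of their next values.

A cell is *readable* if $|a-10q|<3$ for a nonhalting $q$ and $|x_{j(q)}|>1$. A negative $x_{j(q)}$ is read as a zero outcome. A readable cell determines $A$ and $q'$. Its *residual* is $D=\max\{\|x\|_\infty,|a'-10q'|\}$. There are two forward rules.

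- **Transfer** applies to readable cells with $y>1$ and $D>2$. Each $x_i$ with $|x_i|>2$ moves toward zero at unit speed, and $\dot x'=-A\dot x$. If $|a'-10q'|>2$, then $a'$ moves toward $10q'$ at unit speed. Also $\dot y=1$.
- **Handover** applies to readable cells with $x_0'>100$ and either $y>1,\ D<2$ or $|y|<1,\ D<3$. Here $\dot y=-1$.

Unmentioned velocities are zero. The backward rules are the images of these under

$$(y,a,x,a',x')\mapsto(-y,a',x',a,x).$$

For large $L$, all these conditions are constant on cells. The four rules are mutually exclusive. A cell is *live* if a rule applies. Other cells are *dead* and have zero velocity.

### Step 3: If the machine is mortal, every run spends finite time in live cells

*Case 1: transfers in one direction eventually stop.* By symmetry, suppose the backward transfers stop. After that, $a$ and the signs of the $x_i$ are constant, so all forward steps read the same $q'$. Each transfer lowers $\|x\|_1+|a'-10q'|$ by at least its duration. The total transfer time is therefore finite, and $x$ converges.

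Forward handovers need $x_0\le3+\epsilon$, while backward handovers need $x_0\ge100-\epsilon$. Eventually only one kind occurs. It moves $y$ in a fixed direction and is unavailable once $y$ passes a fixed level. Its total time is finite as well.

*Case 2: transfers occur infinitely often in both directions.* We show that the machine has an infinite computation.

Between a forward transfer and the next backward transfer, $y$ decreases, so there is a forward handover. The symmetric statement also holds. Choose one such handover at each change of direction. These divide the run into *stretches* $t=1,2,\dots$, each containing transfers of one direction only. Let $x^{(t)}$ be the vector to be transferred, evaluated at the start of stretch $t$. Put $U=x_0^{(1)}\ge99$.

Within a forward stretch, the instruction and outcome are fixed. Let $A_t$ be their matrix. The vector $x'+A_tx$ is conserved. We have $\|x'\|_\infty\le4$ at the start and $\|x\|_\infty\le4$ at the end. Thus, in either direction,

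$$\|x^{(t+1)}-A_tx^{(t)}\|_\infty\le28.\tag{7}$$

The closing handover also ensures that the next stretch reads the instruction $q'$.

By (7), $x_0^{(t+1)}\ge U(3/2)^t$. Put $\chi_i^{(t)}=x_i^{(t)}/x_0^{(t)}$ and $m_t=\max_{i\ge1}|\chi_i^{(t)}|$. The exact map changes the tested ratio to $\chi_j+2\Delta$ or $2\Delta-1$, according to the outcome, and fixes the other ratios. The actual ratios differ from these by at most

$$e_t=\frac{28(m_t+3)}{x_0^{(t+1)}}.$$

In particular, $m_{t+1}+3\le(m_t+5)(1+28/x_0^{(t+1)})$. The product of the last factors is at most $e^{56/U}<2$. Hence $m_t+3\le2(m_1+2t+1)$, and

$$\sum_te_t\le\frac{112(m_1+7)}{U}.\tag{8}$$

Discard finitely many stretches so that the remaining errors sum to less than one. We assign integer counter values that evolve by the increments actually applied.

- If counter $i$ has a zero outcome in a remaining stretch, assign it the value zero there. Afterwards $|\chi_i-(2n_i-1)|<1$, so all its later outcomes are correct.
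- If it has no such outcome, start it at a nonnegative value with $2n_i-1\ge\chi_i+1$. Then $2n_i-1>\chi_i$ forever. Every test finds $\chi_i>0$, so $n_i\ge1$ and the outcome is correct.

From some stretch onward, this is an infinite computation of the machine, contradicting mortality.

### Step 4: An infinite computation gives runs that are always live

Suppose the machine runs forever from some configuration. Encode it exactly, with $y=2$, $a'=0$, $x'=0$, and unit $300(\max_i|2n_i-1|+7)$. Consider any run starting within $\epsilon$ of this point.

We use induction over stretches. By (7) and (8), the accumulated ratio error over completed stretches is less than $1/2$. Each new stretch therefore reads the correct nonhalting instruction and the correct outcome, with $x_0$ and $|x_j|$ both above 1000. It remains to check that no dead cell is selected. We describe a forward stretch.

At its first transfer, $y\ge1-\epsilon$. Except in the first stretch, the backward residual is at most $2+\epsilon$, the address $a'$ is within $2+\epsilon$ of its code, and the previously tested coordinate has magnitude at least $2-2\epsilon$. Forward transfers and backward handovers both raise $y$ at unit speed. They bring it above $1+\epsilon$ within time $3\epsilon$, during which no coordinate moves by more than $18\epsilon$. The margins just listed ensure that every nearby cell has one of these two types throughout this period. The first stretch already starts above $1+\epsilon$.

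Transfers then continue until a cell with $D<2$ is selected. The cells remain readable, because $a$ is fixed and $|x_j|$ never falls below $2-2\epsilon$. At that moment the run has $D\le2+\epsilon$, and conservation of $x'+Ax$ gives $x_0'>101$. Further forward steps preserve both inequalities. Every selected cell with $y>-1$ is thus a forward transfer or handover. The first selected cell with $y<-1$ is the first transfer of the next stretch, with the margins assumed above.

### Step 5: Connecting the machine to the gates

Use the controller of Appendix B to run the clock and the machine on separate coordinates. If the machine cell is live, the clock chooses the output. If it is dead, the output is uniform over the six drains whose blocks and features match those of the readers. Let $z^0$ consist of $(1,-2)$ and the encoding in Step 4 of the initial configuration with zero counters.

*Suppose the machine is mortal.* The series $\sum_k\xi_k$ converges almost surely, so (5) yields a run from some iteration onward. By Step 3, the sum of $\gamma_k$ over live iterations is finite.

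Apply (2) with $\theta^*=0$, $a=0$ and $b=1$. All estimates are eventually at most $\Lambda+1$ in magnitude. The estimate $v_k$ of a reader with feature $\phi$ therefore satisfies

$$v_{k+1}=\Big(1-\frac{\pi\|\phi\|^2}{12}\gamma_k\Big)v_k+\gamma_kd_k+\zeta_k.$$

Here $d_k$ is the mean contribution of ordinary starts, and $|d_k|\le n_0^2\nu(\Lambda+2)$ for large $k$. The term $\zeta_k$ collects the noise and the corrections at live iterations, so $\sum_k\zeta_k$ converges. It follows that

$$\limsup_k|v_k|\le\frac{12n_0^2(\Lambda+2)}{N\|\phi\|^2}.$$

Choose $N$ to make this less than $\delta$. All gates are then eventually empty, so all late policies are optimal. Equation (2) with $a=b=0$ gives $V_k\to J^*$ almost surely.

*Suppose the machine is not mortal.* Step 4, together with the clock, gives a good point $z^*$. Choose $t_0,\dots,t_n\in(0,1)$ with $z_i^0+\log_2(t_0/t_i)=z_i^*$. Consider the following finite sequence of starts:

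1. Start at a padding state until all remaining $\lambda_k$ are at most $\epsilon$.
2. For each $i$, start at $r_i$ until its estimate lies in $(2^{-\epsilon}t_i,t_i]$.
3. Start at a padding state until a large iteration $K$.

This sequence has positive probability. It leaves the gate blocks untouched and puts $Z_K$ within $\epsilon$ of $z^*$. For large $K$, Lemma 2 gives failure with positive probability. With Step 1, this proves (a).

If the machine runs forever from its initial configuration, then $z^0$ is good. Lemma 2 with $K=0$ and enough padding gives failure with probability at least $1-\eta$. Taking $\mathsf P$ to ignore its input reduces the halting problem to (b).

Both reductions are computable. The words, $\kappa$, $\delta$, the bound on $h$ required in Step 5 of Appendix B, and rational upper bounds on $\rho$, $\Lambda$ and $\sum_k\gamma_k^2$ do not depend on the machine. All remaining choices follow from explicit inequalities in these constants and the size of the program. ∎

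## D SECTION 4 - PROOFS

### Proof of Proposition 1

With one table, a projection sets one entry to 0 or 1, so $\Lambda=1$.

For two tables with entries $a_i$ and $b_j$, let $z=(a,-b)\in\mathbb R^{2n}$. A projection replaces two coordinates of $z$ by their mean plus and minus $y/2$. We claim that every reachable $z$ satisfies

$$\Big|\sum_{i\in S}z_i\Big|\le F(|S|)\quad\text{for all index sets }S,\qquad F(s)=\frac{s(2n-s)}2.$$

A sum changes only if $S$ contains exactly one of the two coordinates. Its new value is within $1/2$ of the average of two old sums, over sets of sizes $|S|-1$ and $|S|+1$. Since $\frac12(F(s-1)+F(s+1))+\frac12=F(s)$, the claim follows by induction. Thus $|z_i|<n$, predictions have magnitude below $2n$, and $\Lambda\le4n$.

For the lower bounds we use Kaczmarz's theorem: cyclic projection onto the equations of a consistent linear system converges to a solution. With two tables, the consistent system

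$$a_i+b_i=1\quad(1\le i\le n),\qquad a_{i+1}+b_i=0\quad(1\le i<n)$$

forces $a_1+b_n=n$.

With three tables, index the entries from zero. Take $a_0+b_0+c_0=0$ and $a_1+b_0+c_0=1$, together with

$$a_j+b_j+c_0=a_j+b_0+c_j=a_{j+1}+b_j+c_j=0\qquad(1\le j\le n-2).$$

Each equation introduces a new variable, so the system is consistent. It forces $a_{j+1}-a_0=2(a_j-a_0)$, and hence $a_{n-1}+b_0+c_0=2^{n-2}$. ∎

### Proof of Theorem 4

Choose a positive rational $t\le\eta/2$ and a perfect square $d$ with $\alpha^Ht\sqrt d>1$. In $\mathbb R^{d+1}$, take

$$\mathcal F=\{e_1,\dots,e_d,\phi^+\},\qquad\phi^+=(1-t)e_0+\frac t{\sqrt d}\sum_{i=1}^de_i.$$

Let $\omega^+$ consist of the letters $(e_1,1),\dots,(e_d,1)$. Then $(\phi^+)^\top\theta^+=t\sqrt d$, so (3) holds with $\theta^-=0$, $\kappa=1/2$ and small $\delta$. We make four changes to Appendix B.

1. Each private state has a scalar parameter and feature 1. The readers $b_j^-$ become private, and their old blocks are removed. Their estimates remain exactly zero.

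2. Block $(j,+)$ keeps only its $d$ sources with features $e_1,\dots,e_d$ and its reader $b_j^+$. The reader also serves as the drain for $\phi^+$.

3. Outputs are entered directly, without entry paths. Property (4) still holds, with common value zero. This is immediate at $b_j^+$ and $\dagger$. At a source, a search of depth $H-1$ sees only nonnegative private estimates, and going leads to a reader $b^-$ with estimate zero.

4. While gate $j$ is being reset, the letter $(e_i,0)$ is executed by the source with feature $e_i$.

To justify the last change, note that gate $j-1$ has been reset at that point, or is still at its initial value zero. Its ideal block has norm at most $\delta/4$, so it is empty under the induction hypothesis of Lemma 2. The source therefore has return zero.

The same trajectory also visits $b_{j-1}^+$. Include this additional update, which has the form (6) with $y=0$, in the ideal process. It is linear and nonexpansive and preserves $\mathcal K$, so Step 5 of Appendix B and Lemma 2 remain valid.

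For Appendix C, let dead cells choose uniformly among the three readers $b_j^+$. The factor 12 becomes 6, and the rest of the proof is unchanged.

The resulting feature matrix is square and block diagonal. Each of its three nontrivial blocks differs from the identity in one row, by a vector of norm $\sqrt2\,t$. Hence $\|\Phi-I\|_2=\sqrt2\,t\le\eta$. ∎
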